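\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Minimax Lower Bounds for Ridge Combinations\\ with Arbitrary Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression from $n$ noisy values on $[-1,1]^d$ is studied over the $\ell_1$ hull, of radius $v_1$, of the ridge functions $\phi(\theta\cdot x-t)$ with $\|\theta\|_1\le v_0$. Klusowski and Barron bounded the minimax risk from below for several particular activations $\phi$, leaving gaps in the fractional power of $n$. Here the power is determined for general $\phi$. In high dimension it is governed by the mean oscillation of $\phi$. The risk is $O(((\log d)/n)^{1/2})$ if and only if $\phi$ is Lipschitz. For the square-root sigmoid it is of order $(v_0^2v_1^4(\log d)/n)^{1/3}$, the expression that those authors asked a lower bound to reach. In fixed dimension the power for every sigmoid is $(d+2s)/(2d+2s)$, where $s$ is its smoothness in mean square. The worst case over Lipschitz sigmoids has exact order $n^{-(d+2)/(2d+2)}(\log n)^{d/(2d+2)}$. This exceeds the upper bound quoted by Klusowski and Barron by an unbounded factor. The extremal activations are built from chirps, and their packing sets come from an exponential tilting of the dictionary.
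\end{abstract}

\section{Introduction}

A single-hidden layer network can be built from almost any activation function, and the usual upper bounds on its risk ask little of that function. Sharp lower bounds, on the other hand, rely on special structure, such as the orthogonality of sinusoids or the homogeneity of the ramp. In this paper we find which features of a general activation determine the minimax risk.

Let $\phi$ be a Borel function on $\R$ with $|\phi|\le1$. We call it a \emph{sigmoid} if it is nondecreasing and not constant. Let $P$ be the uniform distribution on $B=[-1,1]^d$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P)$. Write $\hull(\cD)$ for the closed convex hull of $\cD\cup-\cD$ in that space. Following \cite{KB17}, put
\[
\cD_\phi=\{\phi(\theta\cdot x-t):\|\theta\|_1\le v_0,\ t\in\R\},\qquad
\cF=\cF_{v_0,v_1,\phi}=v_1\hull(\cD_\phi).
\]
We observe $n\ge2$ independent copies of $(X,Y)$, where $X\sim P$, $Y=f(X)+\varepsilon$, and $\varepsilon\sim N(0,1)$ is independent of $X$. The minimax risk is
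\[
R_{n,d}(\cF)=\inf_{\hat f}\sup_{f\in\cF}\E\|f-\hat f\|^2 .
\]

Klusowski and Barron \cite{KB17} quote from \cite{KB16} two upper bounds for bounded Lipschitz $\phi$:
\begin{align}
R_{n,d}(\cF)&\le C\big(\tfrac{v_0^2v_1^4\log(d+1)}{n}\big)^{1/3},\label{eq:high}\\
R_{n,d}(\cF)&\le C\big(\tfrac{dv_0^2v_1^2}{n}\big)^{1/2+1/(2(d+1))}.\label{eq:low}
\end{align}
They prove lower bounds with power $1/2$ for the sine, signum, clipped linear and Hermite activations, and they close by asking whether a lower bound can approach \eqref{eq:high}. Against \eqref{eq:low} they record a lower bound with power $1/2+1/(d+2)$, for unconstrained $v_0$.

In high dimension, Rademacher and sampling arguments \cite{BM02,Bach17,BK18} give upper bounds of order $((\log d)/n)^{1/2}$ for networks with Lipschitz activations. So a lower bound with power $1/3$ must come from some other activation. Lower bounds with power $1/2$ are known for ramp networks \cite{BK18,GTL24} and linear models \cite{RWY11}. The entropy of single ridge functions whose profile ranges over a H\"older ball is studied in \cite{MUV15}.

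In fixed dimension, Siegel and Xu \cite{SX24} found the exact metric entropy for the step function and for powers of the ramp. The corresponding risks are treated in \cite{PN23,YZ23,LLS26}. For these homogeneous activations the dictionary has $d$ effective parameters. For a general Lipschitz activation it has $d+1$, and counting them gives the power $1/2+1/(2(d+2))$ when the shifts are bounded \cite{CW99,SX24}. This is weaker than \eqref{eq:low}. Wu and Long \cite{WL22} treat general activations on the sphere, but their subject is Kolmogorov widths rather than entropy or risk.

Our results involve two indices of $\phi$, its H\"older exponent $\alpha\le1$ and its mean square smoothness $s$. For a sigmoid with these exact orders of smoothness, and fixed $v_0,v_1$, we show that $R_{n,d}(\cF)=n^{-\gamma+o(1)}$, where
\begin{equation}\label{eq:summary}
\gamma=\frac{d+2s}{2d+2s}\ \text{ if $d$ is fixed},\qquad
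\gamma=\max\Big\{\frac{\alpha}{1+\alpha},\ \frac{1-(1-\alpha)\delta}{2}\Big\}\ \text{ if } d=n^{\delta+o(1)}\to\infty .
\end{equation}
The square-root sigmoid
\[
\mathrm{root}(z)=\sgn(z)\min\{1,\sqrt{|z|}\}
\]
has $\alpha=1/2$ and $s=1$, so it attains the powers in both \eqref{eq:high} and \eqref{eq:low}.

The theorems are more precise than \eqref{eq:summary}. Theorem~\ref{thm:high} holds for every bounded activation, with universal constants. Theorem~\ref{thm:poly} gives exact orders when $n$ is polynomial in $d$. Theorem~\ref{thm:fixed} treats fixed $d$, up to a logarithmic factor. Theorem~\ref{thm:chirp} shows that this factor does occur. As a consequence, the power in \eqref{eq:low} is the correct one for Lipschitz sigmoids, but the inequality itself is false in every dimension.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

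\section{Results for high-dimensional nets}

Let $\av_I\phi$ and $\osc_I\phi$ be the mean and standard deviation of $\phi$ at a uniform point of the interval $I$. The modulus of mean oscillation is
\[
\omega(h)=\sup_{|I|\le h}\osc_I\phi .
\]
For integers $1\le m\le d$, put $H_m=m\log(ed/m)$. Constants in this section are universal unless stated otherwise.

\begin{theorem}\label{thm:high}
For every Borel $\phi$ with $|\phi|\le1$, all $v_0,v_1>0$ and all $d\ge2$,
\begin{align}
R_{n,d}(\cF)&\ge c\max_{1\le m\le d}\min\Big\{v_1^2\omega^2\big(\tfrac{v_0}{\sqrt m}\big),\ \tfrac{H_m}{n}\Big\},\label{eq:T1low}\\
R_{n,d}(\cF)&\le C\inf_{m\ge1}\Big\{v_1^2\omega^2\big(\tfrac{v_0}{\sqrt m}\big)+(1+v_1^2)\tfrac{m\log(ed)}{n}\Big\}.\label{eq:T1up}
\end{align}
In particular, let $m_n$ be the least integer $m\ge1$ with $m\log(ed)/n\ge v_1^2\omega^2(v_0/\sqrt m)$. If $v_1\le1$ and $2\le m_n\le d^{1-\eta}$, then $R_{n,d}(\cF)\asymp m_n\log(ed)/n$, with constants depending only on $\eta>0$.
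\end{theorem}

When $v_1\le1$ we have $m_n\le n$, so the upper restriction on $m_n$ is automatic for $d\ge n^2$. We precede the proof with three lemmas of a standard kind. The first is the local form of Fano's method; see \cite{YB99}.

\begin{lemma}\label{lem:fano}
If a convex class $\cF$ contains $M\ge2$ functions whose pairwise distances lie in $[\epsilon,A\epsilon]$, then $R_{n,d}(\cF)\ge cA^{-2}\min\{\epsilon^2,(\log M)/n\}$.
\end{lemma}

\begin{proof}
Shrink the functions toward one of them by the largest factor $\beta\le1$ with $n\beta^2A^2\epsilon^2\le(\log M)/4$. The Kullback--Leibler divergences between the resulting laws of the data are at most $(\log M)/8$. By Fano's inequality if $M\ge3$, and Pinsker's if $M=2$, every test among them has error probability at least $c$. Hence the risk is at least $c\beta^2\epsilon^2$.
\end{proof}

For a set $A$ of $m$ coordinates, write $S_A=m^{-1/2}\sum_{i\in A}x_i$. The covariance bound used next is that of \cite{DKS01}.

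\begin{lemma}\label{lem:code}
\emph{(i)} For $q\ge2$ and $m\ge1$, there are at least $q^{m/6}$ words in $\{1,\dots,q\}^m$ with pairwise Hamming distances at least $m/4$.

\emph{(ii)} For $1\le m\le d/2$ there is a family $\cA$ of $m$-subsets of $\{1,\dots,d\}$, with $\log\#\cA\ge cH_m$, such that for all bounded Borel $\psi$ and distinct $A,A'\in\cA$,
\[
\tfrac12\Var\psi(S_A)\le\|\psi(S_A)-\psi(S_{A'})\|^2\le2\Var\psi(S_A).
\]
\end{lemma}

\begin{proof}
A Hamming ball of radius $m/4$ has at most $e^{0.563m}(q-1)^{m/4}\le q^{5m/6}$ points, so greedy selection gives (i). For (ii), form $m$ disjoint blocks of $q=\lfloor d/m\rfloor$ coordinates, and let each word in (i) select one coordinate from each block. Then $\ell=\#(A\cap A')\le3m/4$. The Hoeffding decomposition gives numbers $\sigma_i^2$ such that $\Var\psi(S_A)=\sum_{i\ge1}\binom mi\sigma_i^2$ and the covariance of $\psi(S_A)$ and $\psi(S_{A'})$ is $\sum_{i\ge1}\binom\ell i\sigma_i^2$. Since $\binom\ell i\le\frac\ell m\binom mi$, the covariance lies between zero and $3/4$ of the variance.
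\end{proof}

Let $\cN(\cD,\epsilon)$ denote the covering number in $L_2(P)$, and let $\cD^\circ=\{g-\int g\,dP:g\in\cD\}$ be the centered class. Centering does not increase distances.

\begin{lemma}\label{lem:upper}
For every $\epsilon>0$, $R_{n,d}(\cF)\le C\{\epsilon^2+(1+v_1^2)\log(e\cN(\cF^\circ,\epsilon))/n\}$.
\end{lemma}

\begin{proof}
Average the responses in half of the sample and truncate to $[-v_1,v_1]$. This estimates $\int f\,dP$ with mean square error at most $C(1+v_1^2)/n$. Add this estimate to each member of a $2\epsilon$-net contained in $\cF^\circ$, and apply least squares on the other half of the sample. For $M$ candidates $g$ and a target $f$ all bounded by $V$, least squares has risk at most $C\min_g\|g-f\|^2+C(1+V^2)\log(eM)/n$; see \cite[Lemma 4]{SH20}.
\end{proof}

Let $G$ be the isonormal Gaussian process on $L_2(P)$, and put $w(\cD)=\E\sup_{g\in\cD}|G(g)|$. Since $w(\hull\cD)=w(\cD)$, the inequalities of Sudakov and Dudley \cite{Ver18} read
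\begin{equation}\label{eq:SD}
\log\cN(\hull\cD,\epsilon)\le C\,\frac{w(\cD)^2}{\epsilon^2},\qquad
w(\cD)\le C\int_0^{\sup_{\cD}\|g\|}\sqrt{\log(2\cN(\cD,\epsilon))}\,d\epsilon .
\end{equation}
We also use two facts about a log-concave density on $\R$ with mean zero and unit variance \cite{LV07}. It is at most $Ce^{-c|z|}$, and it is at least $c$ on $[-c,c]$. After scaling, they apply to $\theta\cdot X$. In particular, there is a universal $c_0\in(0,1]$ such that each $S_A$ has density at least $c_0$ on $[-c_0,c_0]$.

\begin{proof}[Proof of Theorem~\ref{thm:high}]
If $I'$ is the left or right half of $I$, then
\begin{equation}\label{eq:half}
|\av_{I'}\phi-\av_I\phi|\le\osc_I\phi .
\end{equation}
Let $|I|\le2h$. Each half of $I$ shares a quarter of $I$ with the middle half, so by \eqref{eq:half} their means differ by at most $2\omega(h)$. It follows that $\osc_I^2\phi\le5\omega^2(h)$, and therefore $\omega(2h)\le3\omega(h)$. From now on $h=v_0/\sqrt m$.

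We begin with the lower bound. We may assume $m\le d/2$, since replacing a larger $m$ by $\lfloor d/2\rfloor$ costs only a constant factor. For $0<h'\le h$, the functions $\phi(h'S_A-t)$ belong to $\cD_\phi$. The lower bound on the density gives
\[
\Var\phi(h'S_A-t)\ge2c_0^2\osc_I^2\phi,\qquad I=[-t-c_0h',-t+c_0h'].
\]
So $h'$ and $t$ can be chosen to make this variance at least $c\,\omega^2(2c_0h)\ge c\,\omega^2(h)$. Lemmas~\ref{lem:fano} and \ref{lem:code}(ii), applied to the functions $v_1\phi(h'S_A-t)$, give \eqref{eq:T1low}.

For the upper bound we may assume $\omega(h)>0$, as otherwise $\cF$ consists of constants. Let $\phi_h$ be the convolution of $\phi$ with $h^{-1}(1-|z|/h)_+$. By \eqref{eq:half},
\begin{equation}\label{eq:lip}
|\phi_h'(z)|=h^{-1}|\av_{[z,z+h]}\phi-\av_{[z-h,z]}\phi|\le6\omega(h)/h .
\end{equation}
We claim that $\chi=\phi-\phi_h$ satisfies $\osc_I\chi\le C\omega(h)$ for every interval $I$. For $|I|\le h$ this follows from \eqref{eq:lip}. If $|I|=h$ and $J$ is the concentric interval of length $3h$, then $|\phi_h-\av_J\phi|\le3\omega(3h)$ on $I$, and $\av_I(\phi-\av_J\phi)^2\le3\omega^2(3h)$. Thus $\av_I\chi^2\le C\omega^2(h)$. Covering by intervals of length $h$ extends this last bound to all longer intervals, which proves the claim.

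Fix $\theta\ne0$ and $t$. Tile the line by consecutive intervals $I_k$, $k\in\mathbb Z$, whose length is the standard deviation of $\theta\cdot X$, with $-t\in I_0$. By the claim and \eqref{eq:half} for $\chi$,
\[
\av_{I_k}(\chi-\av_{I_0}\chi)^2\le C(1+k^2)\omega^2(h).
\]
The density of $\theta\cdot X-t$ on $I_k$ is at most $Ce^{-c|k|}/|I_k|$. Summing over $k$ gives $\Var\chi(\theta\cdot X-t)\le C\omega^2(h)$. Hence every member of $\cF^\circ$ is within $Cv_1\omega(h)$ of $v_1\hull(\cD_{\phi_h}^\circ)$.

It remains to bound the width of $\cD_{\phi_h}^\circ$, allowing for unrestricted shifts. Let $\Psi$ be the set of $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$, and let $\mathcal E=\{\psi(\theta\cdot x):\psi\in\Psi,\ \|\theta\|_1\le1\}$. By \eqref{eq:lip}, $\cD_{\phi_h}^\circ\subset6\sqrt m\,\omega(h)\,\mathcal E^\circ$.

For $j\ge1$, let $\pi_j$ map $\Psi$ to a nearest point of a $2^{-j}$-net in supremum norm with log-cardinality at most $C2^j$. With independent standard normal variables indexed by these nets, put $\Gamma(\psi)=\sum_j2^{-j}Z_{j,\pi_j\psi}$. Then $\E\sup\Gamma\le C\sum_j2^{-j/2}\le C$. The least $j$ with $\|\psi_1-\psi_2\|_\infty>2^{1-j}$ has $\pi_j\psi_1\ne\pi_j\psi_2$, so
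\[
\E(\Gamma(\psi_1)-\Gamma(\psi_2))^2\ge\|\psi_1-\psi_2\|_\infty^2/8 .
\]
Also $\|\psi_1(\theta_1\cdot x)-\psi_2(\theta_2\cdot x)\|\le\|\psi_1-\psi_2\|_\infty+\|\theta_1-\theta_2\|_2$. The increments of $G$ on the symmetric set $\mathcal E^\circ$ are therefore dominated by those of $4\Gamma(\psi)+\sqrt2\,\theta\cdot Z$, with $Z\sim N(0,I_d)$ independent of $\Gamma$. The Sudakov--Fernique inequality \cite{Ver18} gives $w(\mathcal E^\circ)\le C\sqrt{\log(ed)}$.

By \eqref{eq:SD}, $\log\cN(\cF^\circ,Cv_1\omega(h))\le Cm\log(ed)$, and Lemma~\ref{lem:upper} yields \eqref{eq:T1up}. For the last assertion, take $m=m_n-1$ in \eqref{eq:T1low} and $m=m_n$ in \eqref{eq:T1up}.
\end{proof}

\section{Implications for H\"older and Lipschitz nets}

The square-root sigmoid has $\omega(h)\asymp\sqrt h$ for $h\le1$. Substituting this in Theorem~\ref{thm:high} reproduces \eqref{eq:high}, including its dependence on both norms.

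\begin{corollary}\label{cor:root}
Let $d\ge2$, and suppose that $m=(v_0v_1^2n/\log d)^{2/3}$ satisfies $\max\{1,v_0^2\}\le m\le d^{3/4}$. Then
\[
R_{n,d}(\cF_{v_0,v_1,\mathrm{root}})\ge c\big(\tfrac{v_0^2v_1^4\log d}{n}\big)^{1/3}
\]
for a universal $c>0$. If $v_1\le1$, the reverse inequality holds with another universal constant.
\end{corollary}

The rate also identifies the smoothness of the activation. We use the theorem of Campanato and Meyers \cite{Cam63,Mey64}: for $0<\alpha\le1$, one has $\omega(h)=O(h^\alpha)$ if and only if $\phi$ agrees almost everywhere with an $\alpha$-H\"older function.

\begin{corollary}\label{cor:iff}
Fix $\phi$, $v_0$ and $v_1$, and let $d=n\to\infty$. The minimax risk tends to zero if and only if $\omega(0+)=0$. For $0<\alpha\le1$, it is $O(((\log n)/n)^{\alpha/(1+\alpha)})$ if and only if $\phi$ agrees almost everywhere with an $\alpha$-H\"older function.
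\end{corollary}

\begin{proof}
For the first assertion, use \eqref{eq:T1up} with $m$ large and fixed, and \eqref{eq:T1low} with $m=n$. For the second, take $m=\lceil K(n/\log n)^{1/(1+\alpha)}\rceil$. Sufficiency is \eqref{eq:T1up} with $K=1$. For necessity, choose $K$ so large that $cH_m/n$ eventually exceeds the assumed bound on the risk. Then \eqref{eq:T1low} forces $\omega^2(v_0/\sqrt m)=O(m^{-\alpha})$. Successive values of $m$ have bounded ratios, so $\omega(h)=O(h^\alpha)$.
\end{proof}

The packing set in Theorem~\ref{thm:high} consists of single ridge functions. Once $m_n$ exceeds $d$, combinations of many terms are needed. In the next theorem the constants may depend on $\phi$, $v_0$, $v_1$ and $k$.

\begin{theorem}\label{thm:poly}
Fix an integer $k\ge2$. Let $d$ be sufficiently large and $\log d\le n\le d^k$.

\emph{(i)} If $\phi$ is Lipschitz and not constant, then $R_{n,d}(\cF)\asymp((\log d)/n)^{1/2}$.

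\emph{(ii)} Let $0<\alpha<1$, and let $\phi$ be a sigmoid with $\sup_z(\phi(z+h)-\phi(z))\asymp h^\alpha$ for $0<h\le1$. Then
\[
R_{n,d}(\cF)\asymp
\begin{cases}
\big(\tfrac{\log(ed^{1+\alpha}/n)}{n}\big)^{\alpha/(1+\alpha)},& n\le d^{1+\alpha},\\[4pt]
\big(\tfrac{d^{1-\alpha}}{n}\big)^{1/2},& n\ge d^{1+\alpha}.
\end{cases}
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Put $p=k+1$. For continuous $g$ on $\R$, define the mixed difference
\[
Q_tg(u_0,\dots,u_p)=2^{-p-1}\sum_{\sigma\in\{-1,1\}^{p+1}}\sigma_0\cdots\sigma_p\,g\Big(t+\sum_{i=0}^p\sigma_iu_i\Big),
\]
and let $\nu(g)=\sup_t\|Q_tg\|_{L_2([-c_0,c_0]^{p+1})}$. If $\nu(g)=0$, then all differences of $g$ of order $p+1$ with small step vanish, so $g$ is a polynomial. The functional $\nu$ is lower semicontinuous under locally uniform convergence. It is unchanged by translating $g$ or adding a constant.

Let $1\le m\le d/4$ and $h=\min\{1,v_0\}/(\sqrt m+p)$. In case (i) we use only $m=1$ and set $\alpha=1$. We claim that
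\begin{equation}\label{eq:nu}
\nu(\phi(h\,\cdot))\ge ch^\alpha .
\end{equation}
In case (i) this holds because $h$ is fixed and $\phi$ is not a polynomial. In case (ii), for a suitable $z_0$ the function $h^{-\alpha}(\phi(z_0+hz)-\phi(z_0))$ lies in the set
\[
\{g:\ g(0)=0,\ g(1)\ge c,\ |g(z)-g(z')|\le C|z-z'|^\alpha\text{ for all }z,z'\},
\]
which does not depend on $h$. This set is compact under locally uniform convergence. It contains no polynomial, since $\alpha<1$. Hence $\nu$ has a positive minimum on it, and \eqref{eq:nu} follows.

Take the family $\cA$ of Lemma~\ref{lem:code}(ii) on the last $\lceil d/2\rceil$ coordinates. For $A\in\cA$ and a set $U$ of $p$ of the remaining coordinates, put
\[
g_{U,A}(x)=Q_t[\phi(h\,\cdot)]\big(S_A,(x_i)_{i\in U}\big).
\]
This lies in $\hull(\cD_\phi)$, because each term has inner norm $h(\sqrt m+p)\le v_0$. All these functions have the same norm $b$, and by \eqref{eq:nu} we can fix $t$ so that $b^2\ge cm^{-\alpha}$.

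The function $g_{U,A}$ is odd in each $x_i$ with $i\in U$. So functions with different $U$ are orthogonal. It is also odd in $S_A$, so it has conditional mean zero given $(x_i)_{i\in U}$. Applying Lemma~\ref{lem:code}(ii) conditionally gives $b^2/2\le\|g_{U,A}-g_{U,A'}\|^2\le2b^2$ for $A\ne A'$.

For large $d$ there are at least $d^k$ sets $U$. Given $1\le L\le d^k$, fix distinct $U_1,\dots,U_L$ and form
\[
f=\frac{v_1}{L}\sum_{l=1}^Lg_{U_l,A_l},
\]
where $(A_1,\dots,A_L)$ runs through the code of Lemma~\ref{lem:code}(i) over the alphabet $\cA$. The squared distances between these functions lie between $v_1^2b^2/(8L)$ and $2v_1^2b^2/L$. By Lemma~\ref{lem:fano},
\begin{equation}\label{eq:many}
R_{n,d}(\cF)\ge c\min\{m^{-\alpha}/L,\ LH_m/n\}.
\end{equation}
In case (ii) this extends to $d/4<m\le d$, on replacing $m$ by $\lfloor d/4\rfloor$.

For (i), take $L=\lceil(n/\log d)^{1/2}\rceil$. For (ii) with $n\ge d^{1+\alpha}$, take $m=d$ and $L=\lceil(n/d^{1+\alpha})^{1/2}\rceil$. For (ii) with $n\le d^{1+\alpha}$, put $\ell_n=\log(ed^{1+\alpha}/n)$, and take $L=1$ and $m=\lceil(n/\ell_n)^{1/(1+\alpha)}\rceil$. Then $\log(ed/m)\asymp\ell_n$, and so
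\begin{equation}\label{eq:balance}
m^{-\alpha}\asymp H_m/n\asymp(\ell_n/n)^{\alpha/(1+\alpha)}.
\end{equation}
This proves all the lower bounds.

The upper bound in (i) follows from \eqref{eq:T1up}. For (ii), we first cover the translates $\phi(\cdot-t)$ in supremum norm on $[-v_0,v_0]$. Since $\phi$ has total variation at most $2$, a translate is within $\epsilon$ of a constant unless $t$ lies in one of $C/\epsilon$ unit intervals. By the H\"older condition, $C\epsilon^{-1-1/\alpha}$ balls of radius $\epsilon$ therefore suffice.

Next, Maurey's sampling argument gives a net of the $\ell_1$ ball of radius $v_0$, inside that ball, with Euclidean radius $v_0/\sqrt m$ and at most $\binom{2d+m}{m}$ points. Also $\|\phi(\theta\cdot x-t)-\phi(\theta'\cdot x-t)\|\le C\|\theta-\theta'\|_2^\alpha$. Define $H_m=d\log(em/d)$ for $m>d$. We obtain, for each $m\ge1$, a $Cm^{-\alpha/2}$-net $\cD_m\subset\cD_\phi$ with $\log\#\cD_m\le CH_m$.

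Dudley's integral is now bounded by a sum of terms $2^{-j\alpha/2}\sqrt{H_{2^j}}$. Because $0<\alpha<1$, summing over $2^j\le2m$ and over all $j$ gives, respectively,
\[
w(\cD_m)\le Cm^{-\alpha/2}\sqrt{H_m}\quad(m\le d),\qquad w(\cD_\phi)\le Cd^{(1-\alpha)/2}.
\]
By \eqref{eq:SD} and Lemma~\ref{lem:upper}, the first bound gives risk at most $C(m^{-\alpha}+H_m/n)$, and \eqref{eq:balance} applies. The second gives risk at most $C\inf_\epsilon\{\epsilon^2+d^{1-\alpha}/(n\epsilon^2)+1/n\}\le C(d^{1-\alpha}/n)^{1/2}$.
\end{proof}

\section{Results for sigmoidal nets in fixed dimension}

In this section and the next, $d\ge1$, $v_0$ and $v_1$ are fixed, and constants may depend on them. Write $\Delta_u\phi(z)=\phi(z+u)-\phi(z)$, and put
\[
\|\psi\|_*=\sup_t\|\psi\|_{L_2[t,t+1]},\qquad \mu_r(h)=\sup_{0<u\le h}\|\Delta_u^r\phi\|_* .
\]
Let $s(\phi)$ be the supremum of those $s$ for which $\mu_r(h)=O(h^s)$ for some $r$. Every sigmoid has $\mu_1(h)\le2\sqrt h$, so $s(\phi)\ge1/2$. We say that $\phi$ has \emph{exact order} $s$ if $\mu_r(h)\asymp h^s$ on $(0,1]$ for each integer $r>s$.

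For example, the signum, square-root and clipped linear sigmoids have exact orders $1/2$, $1$ and $3/2$. The sigmoid $z/(1+|z|)$ has exact order $5/2$, and the logistic sigmoid has $s(\phi)=\infty$. Define
\[
\gamma(s)=\frac{d+2s}{2d+2s},\qquad\gamma(\infty)=1 .
\]

\begin{theorem}\label{thm:fixed}
Let $\phi$ be a sigmoid.

\emph{(i)} If $\mu_r(h)\le Kh^s$ on $(0,1]$ for some $r\ge1$ and $s\ge1/2$, then
\begin{equation}\label{eq:fixedup}
R_{n,d}(\cF)\le Cn^{-\gamma(s)}(\log n)^{1-\gamma(s)},
\end{equation}
where $C$ depends on $\phi$ only through $K$, $r$ and $s$.

\emph{(ii)} If $\phi$ has exact order $s$, then $R_{n,d}(\cF)\ge c_\phi\,n^{-\gamma(s)}$ for some $c_\phi>0$.

\emph{(iii)} Without any further assumption,
\[
\liminf_{n\to\infty}\frac{\log(1/R_{n,d}(\cF))}{\log n}=\gamma(s(\phi)).
\]
\end{theorem}

Two lemmas are needed. The first shows that a random ridge function of high frequency has small variance in every direction. It is a form of the ridgelet Parseval identity \cite{Can99}. Covariance operators are used to similar effect in \cite{WL22}. Put $a=\min\{v_0,1/2\}$ and $\Theta=[a/(2d),a/d]^d$, so that $\|\theta\|_1\le a$ on $\Theta$.

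\begin{lemma}\label{lem:cov}
Let $\psi\in L_2(\R)$, let $I$ be an interval of length $2$, and let $g(x)=\psi(\theta\cdot x+t)$ with $(\theta,t)$ uniform on $\Theta\times I$. Then, for $\|f\|\le1$,
\[
\E\langle g,f\rangle^2\le C\int|\hat\psi(\xi)|^2\min\{1,|\xi|^{-d}\}\,d\xi .
\]
If $I_0$ is the middle half of $I$, then $\E\|g\|^2\ge\frac12\int_{I_0}\psi^2$.
\end{lemma}

\begin{proof}
Let $U(y)=\int e^{iy\cdot x}f\,dP$. Then $|U|\le1$ and $\int_{\R^d}|U|^2\le\pi^d$, so $\int_\Theta|U(\xi\theta)|^2d\theta\le C\min\{1,|\xi|^{-d}\}$. As a function of $t\in\R$, $\langle g,f\rangle$ has Fourier transform $\hat\psi(\xi)U(\xi\theta)$. Extending the integral over $t$ to $\R$ and using Plancherel's identity gives the first claim. For fixed $\theta$ and $x$, the variable $\theta\cdot x+t$ is uniform on an interval of length $2$ that contains $I_0$. This gives the second.
\end{proof}

The second lemma turns a Gaussian vector that is often close to $\cF$ into a packing set.

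\begin{lemma}\label{lem:gauss}
Let $\cF$ be convex, let $0<\kappa\le1$, and let $Z$ be a centered Gaussian vector in $L_2(P)$ with $\E\|Z\|^2\le\tau^2$. Suppose that the projection of $Z$ on some $L$-dimensional subspace has covariance determinant at least $(\kappa^2\tau^2/L)^L$. Suppose also that $\dist(Z,\cF)<\kappa\tau/100$ with probability at least $1/2$. Then $R_{n,d}(\cF)\ge c_\kappa\min\{\tau^2,L/n\}$.
\end{lemma}

\begin{proof}
The unit ball of $\R^L$ has volume at most $(2\pi e/L)^{L/2}$. So any ball of radius $\varrho=\kappa\tau/20$ contains $Z$ with probability at most $(\sqrt e\,\varrho/(\kappa\tau))^L\le12^{-L}$. The set of $z$ with $\|z\|\le2\tau$ and $\dist(z,\cF)<\kappa\tau/100$ has probability at least $1/4$. It therefore contains at least $12^L/4\ge3^L$ points that are $\varrho$-separated. Move each of them into $\cF$ by less than $\kappa\tau/100$. The pairwise distances then lie in $[3\kappa\tau/100,5\tau]$, and Lemma~\ref{lem:fano} applies.
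\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We start with (i). Let $g=\phi(\theta\cdot x-t)$ with $0<\|\theta\|_1\le v_0$. The density of $\theta\cdot X$ is at most $d/(2\|\theta\|_1)$ and is supported in $[-v_0,v_0]$. Hence the $r$th difference of $g$ with step $y\in\R^d$ satisfies
\[
\|\Delta_y^rg\|\le C\|\theta\|_1^{-1/2}\mu_r(\|\theta\|_1\|y\|_\infty)\le C\|y\|_\infty^s ,
\]
where the last step uses $s\ge1/2$. Let $\Pi_j$ be the orthogonal projection on piecewise polynomials, of degree less than $r$ in each variable, on the $2^{jd}$ dyadic subcubes of $B$. Put $\Pi_{-1}=0$. The Jackson--Whitney inequality \cite{DP88} bounds $\|g-\Pi_jg\|$ by $C\sup_{\|y\|_\infty\le2^{-j}}\|\Delta_y^rg\|$. Thus $\|g-\Pi_jg\|\le C2^{-js}$ for every $g\in\cD_\phi$.

Since $\phi$ is monotone, $\cD_\phi$ has pseudo-dimension at most $d+1$. Consequently \cite{AB99},
\begin{equation}\label{eq:vc}
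\log\cN(\cD_\phi,\epsilon)\le C_0\,d\log(2/\epsilon),\qquad0<\epsilon\le1,
\end{equation}
with $C_0$ universal. By Dudley's inequality, both $(\Pi_j-\Pi_{j-1})\cD_\phi$ and $(\mathrm{Id}-\Pi_j)\cD_\phi$ have width at most $C2^{-js}\sqrt{j+1}$. By Sudakov's inequality, the corresponding images of $\cF$ have log covering numbers at most $C2^{jd}$ at radius
\[
\delta_j=2^{-j(s+d/2)}\sqrt{j+1}.
\]
Fix $J$. For $0\le j\le J$, the range of $\Pi_j-\Pi_{j-1}$ has dimension at most $C2^{jd}$. A volume comparison therefore refines its cover to radius $2^{j-J}\delta_J$, with log-cardinality at most $C2^{jd}(1+J-j)$. Adding these covers to that of $(\mathrm{Id}-\Pi_J)\cF$ gives
\[
\log\cN(\cF,3\delta_J)\le C2^{Jd}.
\]
Lemma~\ref{lem:upper}, with $2^J\asymp(n\log n)^{1/(2d+2s)}$, proves \eqref{eq:fixedup}.

For the lower bounds, fix $r\ge1$ and $0<u\le1$. Put $\psi_0=\Delta_u^r\phi$, $\psi=\Delta_u^d\psi_0$, $b_0=\|\psi_0\|_*$ and $b=\|\psi\|_*$, and suppose $b>0$. We show that, with constants depending also on $r$,
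\begin{equation}\label{eq:scale}
R_{n,d}(\cF)\ge c\min\{b^2/L,\ L/n\}\qquad\text{for integers }1\le L\le c\,u^{-d}(b/b_0)^2 .
\end{equation}
Choose $I$ so that $\int_{I_0}\psi^2\ge b^2/4$, and let $g=\psi(\theta\cdot x+t)$ with $(\theta,t)$ uniform on $\Theta\times I$. Then $vg\in\cF$ for $v=2^{-r-d}v_1$. Also $\|g\|\le Cb$, since the density of $\theta\cdot X$ is bounded uniformly over $\Theta$.

The functions $g$ depend on $\psi_0$ only through its values on an interval $I'$ of length $d+3$. We may thus apply Lemma~\ref{lem:cov} to $\Delta_u^d(\psi_0\mathbf 1_{I'})$. The Fourier multiplier of $\Delta_u^d$ has squared modulus at most $2^d|u\xi|^d$. We obtain
\[
\E\|g\|^2\ge b^2/8,\qquad\E\langle g,f\rangle^2\le Cu^db_0^2\quad(\|f\|\le1).
\]
For $L$ as in \eqref{eq:scale}, every subspace $V$ of dimension less than $L$ therefore has $\E\dist^2(g,V)\ge b^2/16$. Select realizations $g_1,\dots,g_L$ in turn, each at distance at least $b/4$ from the span of its predecessors. Their Gram determinant is at least $(b/4)^{2L}$. (Greedy selection and volume are related to entropy in the same way in \cite{LS24}.)

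Let $Z=\frac v{2L}\sum_lZ_lg_l$, with independent standard normal $Z_l$. With probability at least $1/2$ we have $\sum_l|Z_l|\le2L$, and then $Z\in\cF$. Lemma~\ref{lem:gauss} applies with $\tau^2=Cb^2/L$ and a constant $\kappa$. This proves \eqref{eq:scale}.

For (ii), fix $r>s$ and let $h=n^{-1/(2d+2s)}$. Some $u\le h$ has $b\ge ch^s$, while $b_0\le Ch^s$. For large $n$ we may take $L\asymp h^{-d}$ in \eqref{eq:scale}, which gives the claim. Smaller $n$ are covered because the risk is nonincreasing in $n$.

For (iii), write $s=s(\phi)$. Part (i) shows that the lower limit is at least $\gamma(s)$. If $s=\infty$, the converse follows from Lemma~\ref{lem:fano} with $M=2$. Otherwise let $0<\eta<1/4$, and choose $r$ with $\mu_r(h)=O(h^{s-\eta})$. By the definition of $s$, there are arbitrarily small $u$ with $b\ge u^{s+\eta}$. For these $u$, take $L\asymp u^{-d+4\eta}$ and $n=\lceil L^2u^{-2s-2\eta}\rceil$. Then \eqref{eq:scale} gives $R_{n,d}(\cF)\ge cL/n$. So the lower limit is at most $1-(d-4\eta)/(2d+2s-6\eta)$, which tends to $\gamma(s)$ as $\eta\to0$.
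\end{proof}

\textbf{Remark}. For every sigmoid, \eqref{eq:vc}, \eqref{eq:SD} and Lemma~\ref{lem:upper} bound the risk by $C\sqrt{d/n}$, with $C$ independent of $d$. The risk is also nondecreasing in $d$, since unused coordinates can be simulated and then averaged out. With part (ii), this shows that a sigmoid of finite exact order has power $1/2$ when $d\to\infty$ and $d=n^{o(1)}$. This completes \eqref{eq:summary}.

\section{Implications for Lipschitz sigmoids}

For the signum function, the entropy bound of \cite{SX24} and Lemma~\ref{lem:upper} show that the lower bound of Theorem~\ref{thm:fixed} is the exact order. We now show that the upper bound is attained as well. Let $\Phi$ be the set of $1$-Lipschitz sigmoids, and put
\[
r_n=n^{-\frac12-\frac1{2(d+1)}}(\log n)^{\frac d{2(d+1)}} .
\]

\begin{theorem}\label{thm:chirp}
Fix $d\ge1$ and $v_0,v_1>0$.

\emph{(i)} $\sup_{\phi\in\Phi}R_{n,d}(\cF_{v_0,v_1,\phi})\asymp r_n$.

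\emph{(ii)} For every positive sequence $\eta_n\to0$, there is a single $\phi\in\Phi$ with $R_{n,d}(\cF_{v_0,v_1,\phi})\ge\eta_nr_n$ for infinitely many $n$. In particular, \eqref{eq:low} fails even if its constant may depend on $\phi$, $d$, $v_0$ and $v_1$.

\emph{(iii)} For every $s>1$, there is a $\phi\in\Phi$ that satisfies the hypothesis of Theorem~\ref{thm:fixed}(i) and has $R_{n,d}(\cF_{v_0,v_1,\phi})\asymp n^{-\gamma(s)}(\log n)^{1-\gamma(s)}$.
\end{theorem}

The construction uses the hull of a family of ridge chirps,
\[
\cC_T=\hull\{\cos(T(\theta\cdot x+t)^2):\theta\in\Theta,\ 2\le t\le4\}.
\]
These functions occupy about $T^d$ dimensions, as sinusoids of frequency $T$ do, but about $T^{d+1}$ of them are distinguishable. Chirps serve as overcomplete systems in compressed sensing for the same reason \cite{AHSC09}. An excess of vertices over dimension can enlarge the volume radius of a convex hull by a square root of a logarithm \cite{CP88,Glu88}. The next lemma shows that chirps realize this gain. Its proof needs only the second and fourth moments of their correlations.

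Fix a smooth function $W$, with values in $[0,1]$, that is supported in $[1,5]$ and equals $1$ on $[3/2,9/2]$. Put $\psi_T(z)=W(z)\cos(Tz^2)$.

\begin{lemma}\label{lem:chirp}
For all sufficiently large $T$, all $v>0$ and all $n$,
\[
R_{n,d}(v\,\cC_T)\ge c\min\{v^2T^{-d}\log T,\ T^d/n\}.
\]
\end{lemma}

\begin{proof}
Let $g=\pm\psi_T(\theta\cdot x+t)$, with $(\theta,t)$ uniform on $\Theta\times[2,4]$ and an independent fair sign. The argument stays in the interval where $W=1$, so $g\in\cC_T$ and $\|g\|\le1$. Let $\Sigma$ be the covariance operator of $g$. Let $g'$ be an independent copy, with parameters $(\theta',t')$, and put $\rho=\langle g,g'\rangle$.

We first locate the spectrum of $\Sigma$. For $|\xi|\le T$, the phases $\pm Tz^2-\xi z$ have derivative at least $T$ in magnitude on $[1,5]$. Integrating by parts $d$ times gives $|\hat\psi_T(\xi)|\le CT^{-d}$ for such $\xi$. Since also $\int\psi_T^2\le4$, Lemma~\ref{lem:cov} yields, for large $T$,
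\[
\|\Sigma\|_{\mathrm{op}}\le CT^{-d},\qquad\tfrac18\le\tr\Sigma\le1,\qquad\E\rho^2=\tr\Sigma^2\le CT^{-d}.
\]
Each $g$ has Lipschitz constant at most $CT$. So it is within $1/4$ of the space of functions constant on the cells of a fixed grid with $M\le CT^d$ cells. Hence the $M$ largest eigenvalues of $\Sigma$ sum to at least $1/8-1/16=1/16$. Those among them below $1/(32M)$ contribute at most $1/32$. It follows that $\Sigma$ has $L\asymp T^d$ eigenvalues of size at least $cT^{-d}$.

Next we bound the fourth moment of $\rho$. We use the van der Corput inequality \cite[Proposition 2.1]{SW01}: if $q$ is a real polynomial of degree at most two, and some nonconstant coefficient of $q$ has magnitude at least $y$, then $|\int e^{iq}dP|\le Cy^{-1/2}$. With $\ell=\theta\cdot x+t$ and $\ell'=\theta'\cdot x+t'$,
\[
|\rho|\le\tfrac12\Big|\int e^{iT(\ell^2-\ell'^2)}dP\Big|+\tfrac12\Big|\int e^{iT(\ell^2+\ell'^2)}dP\Big| .
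\]
Let $D=\|(\theta,t)-(\theta',t')\|_\infty\le2$. The nonconstant coefficients of $\ell^2-\ell'^2$ include all $\theta_i^2-\theta_i'^2$ and $2(t\theta_1-t'\theta_1')$. The coordinates on $\Theta$ are positive and bounded away from zero, so one of these coefficients has magnitude at least $cD$. The coefficient of $x_1^2$ in $\ell^2+\ell'^2$ is at least $c$. Therefore $\rho^2\le C/(TD)$. Moreover $\mathbb P(D\le\delta)\le C\delta^{d+1}$. Taking $\delta=T^{-(d+1)/(d+2)}$, we find
\begin{equation}\label{eq:fourth}
\E\rho^4\le C\delta^{d+1}+\frac C{T\delta}\,\E\rho^2\le CT^{-d-1/(d+2)} .
\end{equation}

We now tilt the law of $g$. Let $G$ be isonormal and independent of $g$, and let $\E_g$ denote expectation over $g$ alone. Put $\lambda^2=(\log T)/(d+2)$ and
\[
\Lambda(g)=e^{\lambda G(g)-\lambda^2\|g\|^2/2},\qquad F=\E_g[g\Lambda(g)],\qquad Z=\lambda\,\E_g[g\,G(g)].
\]
The total weight $\E_g\Lambda(g)$ has mean one. So with probability at least $3/4$ it is at most $4$, and then $F/4\in\cC_T$.

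The vector $Z$ is Gaussian with covariance $\lambda^2\Sigma^2$. Thus $\E\|Z\|^2\le\tau^2:=C\lambda^2T^{-d}$. Also, $L$ eigenvalues of its covariance are at least $c\lambda^2T^{-2d}\ge\kappa^2\tau^2/L$, for a constant $\kappa$.

Since $\E_gg=0$, we have $F-Z=\E_g[g(\Lambda(g)-1-\lambda G(g))]$. For fixed $g$ and $g'$, the Gaussian moment generating function gives
\[
\E_G\big[(\Lambda(g)-1-\lambda G(g))(\Lambda(g')-1-\lambda G(g'))\big]=e^{\lambda^2\rho}-1-\lambda^2\rho .
\]
The law of $\rho$ is symmetric and $|\rho|\le1$. By \eqref{eq:fourth},
\[
\E\|F-Z\|^2=\E\big[\rho(e^{\lambda^2\rho}-1-\lambda^2\rho)\big]
=\sum_{k=3,5,\dots}\frac{\lambda^{2k}}{k!}\E\rho^{k+1}\le e^{\lambda^2}\E\rho^4\le CT^{-d}.
\]
This is $O(\tau^2/\log T)$. For large $T$, then, $\|F-Z\|<\kappa\tau/100$ with probability at least $3/4$. Both events hold with probability at least $1/2$. Lemma~\ref{lem:gauss}, applied to $vZ/4$ and $v\,\cC_T$, completes the proof.
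\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chirp}]
Choose $K$ with $|\psi_T'|\le KT$ for all $T\ge1$. Let $W_1$ be smooth, with values in $[0,1]$, supported in $(0,6)$ and equal to $1$ on $[1,5]$. Given weights $\beta_j\ge0$ with $0<\sum_{j\ge1}\beta_j\le1$, define
\[
\phi(z)=\frac16\sum_{j\ge1}\beta_j\Big[\int_0^zW_1(|y|-6j)\,dy+\frac{\psi_{2^j}(z-6j)}{K2^j}\Big].
\]
Each bracket has derivative in $[0,2]$ and limits in $[-6,6]$. Hence $\phi\in\Phi$. The integrals are odd functions of $z$, and the chirps have disjoint supports in the positive half-line. Consequently
\[
\phi(z+6j)+\phi(-z-6j)=\frac{\beta_j}{6K2^j}\cos(2^jz^2),\qquad\tfrac32\le z\le\tfrac92 .
\]
So $\cF_{v_0,v_1,\phi}$ contains $\frac{v_1\beta_j}{12K2^j}\,\cC_{2^j}$. By Lemma~\ref{lem:chirp}, for all sufficiently large $j$,
\begin{equation}\label{eq:final}
R_{n,d}(\cF_{v_0,v_1,\phi})\ge c\min\{\beta_j^2\,j\,2^{-j(d+2)},\ 2^{jd}/n\}.
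\end{equation}

Let $j(n)$ satisfy $2^{j(n)}\asymp(n\log n)^{1/(2d+2)}$. For this index, the right side of \eqref{eq:final} is at least $c\beta_{j(n)}^2r_n$. Putting all the weight on $j(n)$ gives the lower bound in (i). The upper bound is Theorem~\ref{thm:fixed}(i), since $\mu_1(h)\le h$ throughout $\Phi$.

For (ii), choose $n_k$ with $\eta_{n_k}\le8^{-k}$ and $j(n_k)$ strictly increasing. Set $\beta_{j(n_k)}=2^{-k}$ and all other weights to zero. The risk at $n_k$ is at least $c4^{-k}r_{n_k}$, which exceeds $\eta_{n_k}r_{n_k}$ for large $k$. Taking $\eta_n=(\log n)^{-1/8}$ contradicts \eqref{eq:low}.

For (iii), take $\beta_j$ proportional to $2^{-j(s-1)}$, and fix an integer $r>s$. Since the chirps have disjoint supports,
\[
\mu_r(h)\le Ch^r+C\sup_j2^{-js}\min\{1,2^jh\}^r\le Ch^s\qquad(h\le1).
\]
So \eqref{eq:fixedup} holds. The matching lower bound is \eqref{eq:final} with $2^j\asymp(n\log n)^{1/(2d+2s)}$.
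\end{proof}

\textbf{Remark}. Because the shifts $t$ are unrestricted, the upper bounds in fixed dimension need a condition on $\phi$ at infinity, and monotonicity supplies one. A bounded Lipschitz $\phi$ can be assembled from a dense sequence of Lipschitz profiles placed on separated intervals. For $d=1$ the class then contains a whole Lipschitz ball. Its risk is at least of order $n^{-2/3}$, whereas \eqref{eq:low} would give $n^{-3/4}$.

\section{Discussion}

The two regimes respond to different features of the activation. When $d$ is large, the inner weight can be spread over $m$ coordinates. This confines $\theta\cdot X$ to a window of width about $v_0/\sqrt m$ and leaves about $H_m$ nats of choice in the coordinates. The shift can place the window at the roughest point of $\phi$, so a single cusp sets the rate. When $d$ is fixed, the class has only about $T^d$ dimensions at frequency $T$, and what matters is the mean square energy of $\phi$ at that frequency. A non-homogeneous activation has one more parameter than a homogeneous one, but it does not add dimensions. That parameter costs at most a power of $\log n$, and chirps attain this cost.

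Some questions remain. The upper bound of Theorem~\ref{thm:high} carries a factor $1+v_1^2$, so it is sharp only for bounded $v_1$. We have not tracked the dependence on $d$ of the constants in Theorems~\ref{thm:fixed} and \ref{thm:chirp}. Finally, we do not know which individual sigmoids require the logarithm in \eqref{eq:fixedup}. The proof of Lemma~\ref{lem:chirp} suggests that the ratio $\E\rho^4/\E\rho^2$ is the quantity to examine, and the Cantor function is a natural first case.

\end{document}
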